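# Weighted Proportional Allocations under Category Quotas: A Tight Logarithmic Bound via Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with rankings and arbitrary entitlements can always divide $m$ goods, or $m$ chores, so that the outcome is proportional up to one item under every consistent additive valuation (WSD-PROP1). We ask how much of this guarantee survives when the items fall into categories and every agent must receive her share of each category, rounded up or down.

We show that $O(\log m)$ items always suffice, with a constant independent of the number of agents, the entitlements and the categories. Such an allocation can be sampled in expected polynomial time from an ex-ante envy-free lottery. Conversely, for every fixed vector of two or more positive entitlements, $\Omega(\log m)$ items can be necessary. For every constant $c$, it is NP-hard to distinguish instances where one item suffices from those where $c$ items do not. For equal entitlements, we extend the upper bound to nested categories and to strongly base orderable matroids. For equal entitlements we also determine the worst-case cost of being fair inside each of $h$ categories, which is $\Theta(\min\{h,\log m\})$ items.

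## 1 Introduction

In many allocation problems, agents report a ranking of the items and nothing else. The items may be goods, such as course seats, or chores, such as shifts, and the agents may be entitled to unequal shares. A fairness guarantee should then hold for all additive valuations that agree with the rankings.

Prakash H.V. and Nimbhorkar [17] study one such guarantee, *weighted necessary proportionality up to one item* (WSD-PROP1). They identify WSD-PROP1 allocations with the perfect matchings of a bipartite graph. From this they derive existence, linear optimization, and a lottery over WSD-PROP1 allocations in which each agent receives each item with probability equal to her entitlement. As an extension, they point out that items may belong to categories with quotas, and suggest using fair matchings to test whether the quotas can be met.

This raises a quantitative question. Suppose that the shifts are grouped by week, and that every employee must work her share of each week, up to rounding. We call such an allocation *balanced*. It meets all integer quotas that are compatible with the entitlements.

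> What is the least $c$ for which there is always a balanced allocation that is necessarily proportional up to $c$ items (WSD-PROP$c$)?

Treating the $h$ categories separately gives $c\le h$. With equal entitlements and *known* valuations for goods, one item is enough [6]. We show that with rankings alone the answer is $\Theta(\log m)$, where $m$ is the number of items.

### 1.1 Our Contributions

The following results hold both for goods and for chores.

- In Theorem 3.4, we show that every instance has a balanced WSD-PROP$c$ allocation with $c=O(\log m)$, where the constant is absolute. We sample it from a lottery with the same marginals as the lottery of [17], so it is also ex-ante envy-free.
- In Theorem 4.1, we show that two equally entitled agents may need $c\ge\frac14\log_2 m-O(1)$. A logarithmic lower bound holds for every fixed vector of entitlements, even if the quotas may be missed by a fixed number of items.
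- In Theorem 5.1, we show that the best $c$ for a given instance is NP-hard to approximate within any constant factor, already for two agents. So, unless P = NP, no efficient reduction to matchings can handle per-agent quotas.
- For equal entitlements, Theorem 6.1 gives an allocation that is necessarily envy-free up to one item inside each category and WSD-PROP$c$ overall, with $c=O(\min\{h,\log m\})$. This is tight for two agents. Theorem 6.4 extends the $O(\log m)$ bound, again for equal entitlements, to nested quotas and strongly base orderable matroids.

Theorem 3.4 is not a case of a general rounding theorem. Appendix A gives a fractional allocation that meets the quotas exactly, but whose every rounding within the quotas costs some agent $\Omega(m^{1/7})$ items.

### 1.2 Related Work

For equal entitlements and cardinal valuations, Biswas and Barman [6] showed that balanced EF1 allocations of goods exist. Cookson, Ebadian and Shah [8] view categories as days. Using cardinal values, they obtain SD-EF1 on each day together with PROP1 overall. Their ordinal guarantees for the overall allocation assume identical rankings or identical days.

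Small two-agent examples in [4, 8, 11] show that SD-EF1 is incompatible with such constraints. To our knowledge, neither an unbounded lower bound on $c$ nor a general logarithmic upper bound was known.

Budish et al. [7] round a fractional allocation subject to two laminar families of constraints. Our problem has three: items, categories and initial segments of rankings. Balasubramanian, Kalyanasundaram and Velauthapillai [3] round any fractional bipartite $b$-matching so that each color class loses only a logarithmic amount of weight. This gives a logarithmic guarantee under upper quotas when each agent has one known valuation for goods. Appendix A shows that their theorem has no ordinal analogue. Bérczi et al. [5] obtain a logarithmic prefix error for one matroid basis and one ordering.

Our tools come from discrepancy theory, which Manurangsi and Suksompong [14] applied to fair division among groups. Spencer, Srinivasan and Tetali [19] showed that $n$ permutations have discrepancy $O(\sqrt n\log m)$, and the logarithm is needed for three permutations [16]. Lemma 3.2 adapts their partial coloring argument, using the algorithm of Lovett and Meka [13]. We also use digit-by-digit rounding [12, 9], recursive splitting [10], and the error decomposition for balancing circuits [18]. Our contribution to the upper bound is to arrange the splits so that the quotas stay exact and the dependence on $n$ disappears. The lower bound encodes Hoffman's tree example (see [15, Chapter 4]) by two rankings.

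## 2 Preliminaries

There are $n\ge2$ agents $a_1,\dots,a_n$ and a set $B$ of $m\ge 2$ items, which are all goods or all chores. Agent $a_i$ has an entitlement $\alpha_i>0$, with $\sum_i\alpha_i=1$. In claims about running time the entitlements are rational. Logarithms are to base 2.

**Rankings.** As in [17], $\pi_i(k)$ is the $k$-th best good, or the $k$-th heaviest chore, of $a_i$. We write $T_i(k)=\{\pi_i(1),\dots,\pi_i(k)\}$ for $0\le k\le m$, and call these sets *prefixes*. An additive utility or disutility function $v_i\ge0$ is *consistent* if $v_i(\pi_i(k))$ is non-increasing in $k$.

**Allocations.** A fractional allocation is a non-negative $n\times m$ matrix whose columns sum to 1. An *allocation* $X$ is an integral one, and $X_i$ denotes the bundle of $a_i$. The *uniform* fractional allocation $U$ has entries $U_{i,b}=\alpha_i$. The *deviation* of $a_i$ at $k$ is
$$D_i(k)=|X_i\cap T_i(k)|-\alpha_ik .$$
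For any $n\times m$ matrix $G$, let
$$\|G\|=\max_{i,k}\Big|\sum_{b\in T_i(k)}G_{i,b}\Big| .$$
This is a norm, and $\|X-U\|=\max_{i,k}|D_i(k)|$.

**Categories.** The set $B$ is partitioned into $h$ categories. An allocation is *balanced* if
$$\lfloor\alpha_i|C|\rfloor\le|X_i\cap C|\le\lceil\alpha_i|C|\rceil$$
for every agent $a_i$ and every category $C$.

### 2.1 Fairness Notions

Let $c\ge0$ be an integer. An allocation is **WSD-PROP$c$** if, for every agent $a_i$ and every consistent $v_i$, there is a set $S$ of at most $c$ items such that

- $v_i(X_i\cup S)\ge\alpha_iv_i(B)$, in the case of goods;
- $v_i(X_i\setminus S)\le\alpha_iv_i(B)$, in the case of chores.

A fractional allocation of goods is **WSD-EF** if $v_i(X_i)/\alpha_i\ge v_i(X_j)/\alpha_j$ for all $i,j$ and all consistent $v_i$. For chores the inequality is reversed. A random allocation is *ex-ante* WSD-EF if its expectation is WSD-EF. This holds whenever the expectation is $U$.

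For equal entitlements, an allocation is **SD-EF1** if, under all consistent valuations, any envy disappears after removing one good from the envied bundle, or one chore from the envious agent's bundle.

### 2.2 Partial Colorings

**Theorem 2.1 (Lovett and Meka [13]).** *Let $w_1,\dots,w_M\in\mathbb R^N$ and $y_0\in[-1,1]^N$. Let $c_1,\dots,c_M\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$, and let $0<\eta<0.1$. A randomized algorithm running in time polynomial in $N$, $M$ and $1/\eta$ finds, with probability at least $0.1$, a point $y\in[-1,1]^N$ such that*

1. *$|\langle y-y_0,w_j\rangle|\le c_j\|w_j\|_2$ for all $j$, and*
2. *at least $N/2$ coordinates of $y$ have absolute value at least $1-\eta$.*

The output can be checked, so we repeat the algorithm until it succeeds.

## 3 Existence and Computation of Balanced Allocations via Halving

We first express WSD-PROP$c$ through deviations. We then prove two rounding lemmas whose bounds do not involve $n$. Finally, we use them to halve the categories repeatedly until every item has an owner.

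For $c=1$, the following lemma restates the characterization in [17].

**Lemma 3.1.** *An allocation of goods is WSD-PROP$c$ if and only if $D_i(k)\ge-c$ for all $i,k$. An allocation of chores is WSD-PROP$c$ if and only if $D_i(k)\le c$ for all $i,k$.*

*Proof.* The indicator of $T_i(k)$ is a consistent valuation, which gives necessity. Every consistent valuation is a non-negative combination of these indicators. For sufficiency it is therefore enough to find one set $S$ that works for all of them.

For goods, let $S$ consist of the first $c$ items of $\pi_i$ outside $X_i$, or all such items if there are fewer. Then
$$|(X_i\cup S)\cap T_i(k)|=\min\{k,\ |X_i\cap T_i(k)|+c\}\ge\alpha_ik.$$
For chores, take instead the first $c$ items inside $X_i$. Then
$$|(X_i\setminus S)\cap T_i(k)|=\max\{0,\ |X_i\cap T_i(k)|-c\}\le\alpha_ik.\qquad\square$$

### 3.1 Two Rounding Lemmas

For $0<\delta\le1$, call an $n\times m$ matrix **$\delta$-small** if the absolute values of its entries sum to at most $\delta$ in each row, and to at most 1 in total.

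**Lemma 3.2.** *Let $G_1,\dots,G_N$ be $\delta$-small. There are random signs $\varepsilon_v\in\{-1,1\}$ with $\mathbb E\varepsilon_v=0$ such that every outcome satisfies*
$$\Big\|\sum_v\varepsilon_vG_v\Big\|=O\big(\sqrt\delta\log(2N)\big).$$
*They can be sampled in expected time polynomial in $N,n,m$ and $1/\delta$.*

*Proof.* Start from $y=0\in\mathbb R^N$ and put $\eta=1/(20N)$. Call $v$ *active* if $|y_v|<1-\eta$. We describe a round that at least halves the number $N'$ of active indices and changes $\sum_vy_vG_v$ by $O(\sqrt\delta)$ in norm.

For each agent $a_i$ and each $0\le k\le m$, define
$$F_i(k)=\Big(\sum_{b\in T_i(k)}(G_v)_{i,b}\Big)_{v\text{ active}}\in\mathbb R^{N'} .$$
Join $0=F_i(0),F_i(1),\dots,F_i(m)$ by line segments, and parametrize this curve by $\ell_1$-length. Let $L_i$ be its total length. Smallness gives $\sum_iL_i\le N'$, and each coordinate varies by at most $\delta$ along a curve.

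The *chord* of an arc is the difference of its endpoints. The chord of an arc of length $\lambda$ has $\ell_1$-norm at most $\lambda$ and $\ell_\infty$-norm at most $\delta$. Its $\ell_2$-norm is therefore at most $\sqrt{\lambda\delta}$.

Let $\lambda_q=32\cdot2^{-q}$, and let $Q$ be the least integer with $\lambda_Q\le\delta$. For $0\le q\le Q$, the *level-$q$ chords* are those of the arcs $[j\lambda_q,(j+1)\lambda_q]\subseteq[0,L_i]$, over all agents $a_i$ and integers $j$. There are at most $N'/\lambda_q$ of them, however many agents there are. Give each the threshold $5\sqrt q$. Since $e^{-25/16}<1/4$,
$$\sum_{q=0}^Q\frac{N'2^q}{32}\,e^{-25q/16}\le\frac{N'}{32}\sum_{q\ge0}2^{-q}=\frac{N'}{16}.$$
So Theorem 2.1 applies to the active coordinates of $y$. Let $u$ be the resulting change, so that $\|u\|_\infty\le2$.

Each $F_i(k)$ is a sum of level-0 chords, at most one chord of each level $q\ge1$, and a remainder of $\ell_1$-norm at most $\delta$. Level-0 chords have threshold zero. Hence
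$$|\langle u,F_i(k)\rangle|\le\sum_{q\ge1}5\sqrt q\,\sqrt{32\cdot2^{-q}\delta}+2\delta=O(\sqrt\delta),$$
which is the required bound for one round.

After at most $\log(2N)$ rounds, no index is active. Replacing each $y_v$ by its sign costs at most $N\eta\delta\le\delta$ more. Finally, negate all the signs together with probability $1/2$. $\square$

**Lemma 3.3.** *Let $G_v$, $v\in V$, be $\delta$-small, and let $z\in[0,1]^V$ satisfy $\sum_vz_v\le m$. Suppose that $V$ is partitioned into groups, and that $z$ has an integer sum on each group. Then there is a random $Z\in\{0,1\}^V$ with $\mathbb EZ=z$ such that every outcome has the same group sums as $z$ and satisfies*
$$\Big\|\sum_v(Z_v-z_v)G_v\Big\|=O(\sqrt\delta\log m).$$
*It can be sampled in expected time polynomial in the input size and $1/\delta$.*

*Proof.* Let $R=\lceil\log|V|\rceil$. Number $V$ group by group, and let $S_v=z_1+\dots+z_v$. Draw $\theta$ uniformly from $[0,1)$ and replace $z_v$ by
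$$2^{-R}\big(\lfloor2^RS_v+\theta\rfloor-\lfloor2^RS_{v-1}+\theta\rfloor\big).$$
This rounds each coordinate up or down to a multiple of $2^{-R}$. It preserves expectations and group sums, and its cost in norm is at most $|V|2^{-R}\delta\le\delta$.

For $r=R,\dots,1$, suppose that all coordinates are multiples of $2^{-r}$, and consider those that are odd multiples. Each group contains an even number of them, and there are at most $2^rm$ in all. Pair them within their groups.

Apply Lemma 3.2 to the $\delta$-small matrices $(G_u-G_w)/2$, one for each pair $(u,w)$. If a pair receives the sign $\varepsilon$, add $\varepsilon2^{-r}$ to coordinate $u$ and subtract it from coordinate $w$. All coordinates are now multiples of $2^{1-r}$ in $[0,1]$. Expectations and group sums are unchanged.

The final vector is integral, and the total cost is
$$\delta+\sum_{r\ge1}2^{1-r}\,O\big(\sqrt\delta\log(2^rm)\big)=O(\sqrt\delta\log m).\qquad\square$$

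### 3.2 The Halving Lottery

A *block* is a non-empty set $J\subseteq B$ together with non-negative integer *counts* $q_1,\dots,q_n$ that sum to $|J|$. A partition of $B$ into blocks defines a fractional allocation, in which $a_i$ holds a fraction $q_i/|J|$ of each item of $J$. The algorithm fixes the counts of each category and then halves the blocks. It splits each agent's count almost proportionally, so the half that an item goes to matters little to any one agent.

**Algorithm 1 (Halving Lottery).**

1. For every agent $a_i$ and category $C$, let $z_{i,C}$ be the fractional part of $\alpha_i|C|$. Let $G_{i,C}$ have the entry $1/|C|$ at $(i,b)$ for each $b\in C$, and zeros elsewhere. Apply Lemma 3.3 with $\delta=1$ and one group per category. Make each $C$ a block with counts $\lfloor\alpha_i|C|\rfloor+Z_{i,C}$.

2. For $t=\lceil\log m\rceil,\dots,1$, split all blocks of size greater than $2^{t-1}$ as follows.

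   a. For such a block $J$ of size $s$, put $s'=\lceil s/2\rceil$ and $s''=\lfloor s/2\rfloor$. Round the numbers $q_is'/s$ up or down to integers $q_i'$ that sum to $s'$. Put $q_i''=q_i-q_i'$ and $\gamma_i=q_i'/s'-q_i''/s''$.

   b. For $b\in J$, put $z_b=s'/s$. Let $G_b$ have column $b$ equal to $(\gamma_i/5)_{i}$, and zeros elsewhere.

   c. Apply Lemma 3.3 once, to the items of all these blocks together, with $\delta=2^{1-t}$ and one group per block.

   d. Replace $J$ by the block $\{b\in J:Z_b=1\}$ with counts $q'$, and the block $\{b\in J:Z_b=0\}$ with counts $q''$.

3. Every block is now a single item. Give it to the agent whose count is 1.

**Theorem 3.4.** *For every instance of goods or of chores, Algorithm 1 runs in expected polynomial time. Its output $X$ is always balanced, always satisfies $\|X-U\|=O(\log m)$ with an absolute constant, and has $\mathbb EX=U$. Thus $X$ is ex-ante WSD-EF and ex-post WSD-PROP$c$ with $c=O(\log m)$.*

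*Proof.* In Step 1 the matrices are 1-small. The group of $C$ has sum $|C|-\sum_i\lfloor\alpha_i|C|\rfloor$, an integer that is at most $|C|$. So Lemma 3.3 applies. The resulting counts sum to $|C|$ and meet the quotas, since $z_{i,C}=0$ forces $Z_{i,C}=0$. The fractional allocation they define differs from $U$ by $\sum(Z_{i,C}-z_{i,C})G_{i,C}$. This difference has mean zero and norm $O(\log m)$.

Now consider round $t$ of Step 2. By induction, all blocks have size at most $2^t$ at its start. Take a block that is split. The integers $q_i'$ exist because $\sum_iq_is'/s=s'$, and they satisfy $0\le q_i'\le q_i$. We have
$$\gamma_i=\Big(q_i'-\frac{q_is'}s\Big)\Big(\frac1{s'}+\frac1{s''}\Big),\qquad\text{so}\qquad|\gamma_i|\le\frac{s}{s's''}\le\frac5s .$$
Moreover $\gamma_i=0$ whenever $q_i=0$, and at most $s$ agents have $q_i>0$. Hence $\sum_i|\gamma_i|\le5$. As $s>2^{t-1}$, each $G_b$ is $2^{1-t}$-small.

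The group of $J$ has sum $s'$, so Lemma 3.3 applies. The two new blocks have sizes $s'$ and $s''$, which match their counts and are at most $2^{t-1}$.

The share of $a_i$ in an item $b\in J$ changes from
$$\frac{q_i}{s}=\frac{q_i''}{s''}+z_b\gamma_i\qquad\text{to}\qquad\frac{q_i''}{s''}+Z_b\gamma_i .$$
So the round changes the fractional allocation by $5\sum_b(Z_b-z_b)G_b$. Conditioned on the earlier rounds, this has mean zero. Its norm is $O(2^{-t/2}\log m)$.

Summing over the rounds gives $\mathbb EX=U$ and
$$\|X-U\|=O(\log m)\Big(1+\sum_{t\ge1}2^{-t/2}\Big)=O(\log m).$$
Splitting never changes an agent's total count in a category, so $X$ is balanced. Lemma 3.1 gives the ex-post guarantee. There are $O(\log m)$ calls to Lemma 3.3, each with $1/\delta\le m$, which gives the running time. $\square$

## 4 The Logarithm Is Necessary

The lower bound uses only two distinct rankings and very weak quotas.

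**Theorem 4.1.** *Fix any entitlements and any integers $r\ge2$ and $d\ge1$. For goods and for chores, there is an instance with $m=r+r^2+\dots+r^d$ items and categories of size $r$ with the following property. If a WSD-PROP$c$ allocation gives $a_1$ at least one item of every category, then $c\ge(1-\alpha_1)d/n$.*

*Proof.* The items are the non-root vertices of the complete ordered $r$-ary tree of depth $d$. The children of each internal vertex form a category.

Since $a_1$ owns a child of every internal vertex, there is a path from the root to a leaf whose $d$ items all belong to $a_1$. Let $Q$ be the set of these items, and let $P$ be the set of items to the left of the path. Then $P$ is a prefix of the postorder, and $P\cup Q$ is a prefix of the preorder. Since every item is allocated,
$$\sum_i\big(|X_i\cap P|-\alpha_i|P|\big)=0.$$

For goods, let $a_1$ rank the items in postorder and all other agents in preorder. Then
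$$D_1(|P|)+\sum_{i\ge2}D_i(|P|+d)=-(1-\alpha_1)d .$$
For chores, let $a_1$ rank the items in preorder and all other agents in postorder. Then
$$D_1(|P|+d)+\sum_{i\ge2}D_i(|P|)=(1-\alpha_1)d .$$
In both cases Lemma 3.1 gives $nc\ge(1-\alpha_1)d$. $\square$

With $r=\lceil1/\alpha_1\rceil$, every balanced allocation gives $a_1$ an item of each category. Together with Theorem 3.4, this shows that **for every fixed vector of entitlements, the worst case over instances with at most $m$ items is $c=\Theta(\log m)$.** For two equally entitled agents, $r=2$ gives $c\ge d/4$ with $m=2^{d+1}-2$.

If the quotas may be missed by a fixed integer $\Delta$, take $r=\lceil(\Delta+1)/\alpha_1\rceil$. The lower bound is still logarithmic in $m$.

## 5 Optimizing Over Balanced Allocations

Without quotas, any linear objective can be optimized efficiently over the WSD-PROP1 allocations [17]. With quotas, even approximate feasibility is hard.

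**Theorem 5.1.** *Fix an integer $c\ge1$. For two equally entitled agents and categories of size two, it is NP-hard to distinguish instances with a balanced WSD-PROP1 allocation from instances with no balanced WSD-PROP$c$ allocation. This holds for goods and for chores.*

*Proof.* Exchanging the two bundles negates every deviation, so it suffices to treat goods.

Each category $e$ will consist of items $u_e$ and $w_e$, and both agents will rank $u_e$ before $w_e$. In a balanced allocation, the agent who receives $u_e$ *wins* $e$, and the other *loses* it. A category is *open* at a prefix that contains $u_e$ but not $w_e$. An agent's deviation at a prefix equals
$$\tfrac12\big(\#\{\text{open categories she wins}\}-\#\{\text{open categories she loses}\}\big).$$

We reduce from satisfiability with two or three literals per clause and at most three occurrences per variable, which is NP-complete [20]. After eliminating pure literals and negating variables where needed, every variable has one negative occurrence and one or two positive ones.

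*The base instance.* Create a category for each occurrence of a literal, and an *extra* category for each clause with three literals. Each clause then has two or four categories. We place marks $\ast$ between some consecutive items of the rankings.

- For each variable, with negative occurrence $e$ and positive occurrences $f,g$, agent $a_1$ lists
$$u_e\ u_f\ \ast\ w_f\ u_g\ \ast\ w_g\ w_e,$$
omitting $u_g\ast w_g$ if there is no $g$. She then lists $u_x\,w_x$ for each extra category $x$.
- For each clause, agent $a_2$ lists the $u$-items of its categories, then a mark, then their $w$-items.

Suppose that the formula is satisfiable. Let $a_2$ win exactly the extra categories and the occurrences that are true under a satisfying assignment. At each of her marks, an agent wins at least half of the open categories, so her deviation is non-negative. At any prefix she loses at most two open categories, so her deviation is at least $-1$.

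Conversely, suppose that a balanced allocation has non-negative deviations at all marks. The marks of $a_2$ show that she wins an occurrence in every clause. The marks of $a_1$ show that $a_2$ never wins two opposite occurrences of a variable. So the formula is satisfiable. An even number of categories is open at each mark. Hence, if the formula is unsatisfiable, every balanced allocation has a mark with deviation at most $-1$.

*Amplification.* Let $\mathcal I_0$ be empty. To build $\mathcal I_d$, start from the base instance. For each mark, belonging to $a_i$ say, take a fresh copy of $\mathcal I_{d-1}$. Insert the copy's ranking for $a_i$ at the mark, and append its other ranking to the end of the other agent's ranking.

In a balanced allocation, a copy that lies entirely inside a prefix contributes zero to the deviation. So the deviation at a prefix ending inside a copy is the deviation within that copy, plus the base deviation at the mark if the copy was inserted there.

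If the formula is satisfiable, use the allocation above in every copy. By induction all deviations are at least $-1$, so it is WSD-PROP1.

If it is unsatisfiable, fix a balanced allocation of $\mathcal I_d$ and let $E_i=\max_k(-D_i(k))\ge0$. We claim that $E_1+E_2\ge d$, which is trivial for $d=0$. Some mark of the base instance, belonging to $a_i$ say, has deviation at most $-1$. Let $E_1',E_2'$ be the corresponding quantities within the copy at that mark. Then $E_i\ge E_i'+1$ and $E_{3-i}\ge E_{3-i}'$, and the claim follows by induction.

Take $d=2c+1$. Then some $E_i$ exceeds $c$, and $\mathcal I_d$ has polynomial size because $d$ is constant. $\square$

## 6 Beyond Quotas: Equal Entitlements

In this section $\alpha_i=1/n$ for all $i$.

### 6.1 Fairness Inside Every Category

Cookson et al. [8] use cardinal values to combine SD-EF1 in each category with PROP1 overall. We apply their reduction to identical orderings to find what rankings alone can achieve.

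**Theorem 6.1.** *With equal entitlements, there is a balanced allocation that is SD-EF1 and WSD-PROP1 inside every category, and WSD-PROP$c$ overall with $c=O(\min\{h,\log m\})$. It can be found in expected polynomial time.*

*Conversely, for every $d\geq 1$ there is a two-agent instance with $d$ categories and fewer than $5^{d+1}$ items in which WSD-PROP1 inside every category forces $c\ge d/4$.*

*Proof.* For each category $C$, create *tickets* $(C,1),\dots,(C,|C|)$. Each agent ranks the tickets by writing $(C,j)$ in place of the $j$-th item of $C$ in her ranking. Cut the tickets of $C$, starting from $(C,1)$, into consecutive batches of $n$. The last batch may be shorter.

Apply Theorem 3.4 with the batches as categories. Each agent gets exactly one ticket of each full batch, and at most one ticket of a short batch. So her deviation on any initial segment of the tickets of $C$ lies in $(-1,1)$. Her overall ticket deviations are therefore at most $h$ in absolute value, and they are also $O(\log m)$.

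For goods, the holders of $(C,1),(C,2),\dots$ take turns picking their best remaining good of $C$. For chores, the holders pick in the reverse order, each taking her lightest remaining chore of $C$. The holder of $(C,j)$ gets a good of rank at most $j$ within $C$, or a chore of rank at least $j$. So passing from tickets to items can only increase prefix counts for goods, and only decrease them for chores. Lemma 3.1 now gives both proportionality claims.

Each agent likes her pick from a batch at least as much as any pick from the batch played next. The short batch is played last for goods and first for chores. Hence envy inside $C$ disappears after removing the envied agent's first good, or the envious agent's last chore. This proves SD-EF1.

For the converse, use the items and rankings of Theorem 4.1 with $n=2$ and $r=5$, but let the categories be the $d$ levels of the tree. Both agents order each level from left to right, so their deviations inside a level are opposite. WSD-PROP1 keeps these deviations in $[-1,1]$. Missing five consecutive items would lower a deviation by $5/2$, so $a_1$ owns a child of every internal vertex. The proof of Theorem 4.1 then gives $c\ge d/4$. $\square$

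### 6.2 Nested Categories and Matroids

**Definition 6.2.** A family $\mathcal F$ of feasible bundles is *swappable* if the following holds for all disjoint $I,J\in\mathcal F$. The set $I\cup J$ has a partition into parts of size one or two, called a *pairing*, such that every division of $I\cup J$ into two bundles that separates each two-item part has both bundles in $\mathcal F$.

A matroid is *strongly base orderable* if any two bases $B_1,B_2$ admit a bijection $\varphi:B_1\to B_2$, fixing $B_1\cap B_2$ pointwise, such that $(B_1\setminus S)\cup\varphi(S)$ is a basis for all $S\subseteq B_1$.

**Proposition 6.3.** *The following families are swappable:*

1. *the bundles that satisfy given lower and upper quotas on a laminar family of categories;*
2. *the independent sets of a strongly base orderable matroid.*

*Proof.* For (1), visit the categories in order of increasing size. In each one, pair up the still unpaired items of $I\cup J$ until at most one is left. A division that separates the pairs splits $(I\cup J)\cap C$ as evenly as possible, for every category $C$. So both new counts lie between $|I\cap C|$ and $|J\cap C|$.

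For (2), extend $I$ and $J$ to bases $B_1$ and $B_2$. The sets $\{b,\varphi(b)\}$ partition $B_1\cup B_2$, and any set that meets each of them at most once is independent. Their non-empty intersections with $I\cup J$ form a pairing. $\square$

**Theorem 6.4.** *Let the entitlements be equal, let $\mathcal F$ be swappable, and suppose that $B$ can be partitioned into $n$ members of $\mathcal F$. Then there is an ex-ante WSD-EF lottery whose allocations have all bundles in $\mathcal F$ and are WSD-PROP$c$ with $c=O(\log m)$. It can be sampled in expected polynomial time if one such partition is given and pairings can be found in polynomial time.*

*Proof.* Agents will repeatedly re-divide their bundles in pairs, along the edges of an expander.

*The schedule.* There are absolute constants $L$ and $\mu>0$ such that, for every $n$, one can efficiently construct a graph on $\{1,\dots,n\}$ that is a union of $L$ matchings and satisfies
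$$\sum_{pq\text{ an edge}}(x_p-x_q)^2\ge\mu\|x\|_2^2\quad\text{whenever }\sum_px_p=0 .$$
For large $n$, take a 4-regular expander from [2]. For the finitely many other $n$, take the complete graph.

Repeat the $L$ matchings periodically as $M_1,M_2,\dots$. Let $P_t$ be the matrix that averages coordinates $p$ and $q$ for each edge $pq\in M_t$. It is a doubly stochastic orthogonal projection.

Apply $L$ consecutive matrices to a zero-sum vector $x=x^0$, obtaining $x^1,\dots,x^L$. By orthogonality,
$$\beta:=\|x\|_2^2-\|x^L\|_2^2=\sum_j\|x^j-x^{j-1}\|_2^2 .$$
So $\|x-x^j\|_2^2\le L\beta$ for each $j$. Since $x^j$ is constant on each edge of the $j$-th matching, that matching contributes at most $2L\beta$ to $\sum(x_p-x_q)^2$. Hence $\mu\|x\|_2^2\le2L^2\beta$, and $\|x^L\|_2\le\rho\|x\|_2$ for an absolute constant $\rho\in(0,1)$.

Let $T=O(\log m)$ be the least multiple of $L$ with $\rho^{T/L}\le1/m$. Put $W_t=P_T\cdots P_{t+1}$ for $0\le t\le T$. This matrix is doubly stochastic. Let $e_p$ denote the $p$-th unit vector. Applying the contraction to $e_p-\frac1n\mathbf 1$ shows that every entry of $W_t$ is within $\delta_t=\rho^{\lfloor(T-t)/L\rfloor}$ of $1/n$.

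*The exchanges.* Let $X^0$ assign the given $n$ bundles by a uniformly random cyclic shift, so that $\mathbb EX^0=U$. In round $t=1,\dots,T$, take a pairing of the bundles of $a_p$ and $a_q$ for each edge $pq\in M_t$.

For a part $v=\{u,w\}$, let $g_v=\mathbf 1_u-\mathbf 1_w\in\mathbb R^m$. For a part $v=\{u\}$, let $g_v=\mathbf 1_u$. The sign $\varepsilon_v=1$ gives $u$ to $a_p$ and gives $w$, if present, to $a_q$. The sign $-1$ does the opposite. Every choice of signs keeps the bundles feasible, and
$$X^t=P_tX^{t-1}+\tfrac12\sum_v\varepsilon_v(e_p-e_q)g_v^{\top},$$
where $pq$ is the edge to which $v$ belongs.

There are at most $m$ parts, and the matrices $G_{t,v}=\frac14W_t(e_p-e_q)g_v^\top$ are $\delta_t$-small. Choose the signs of round $t$ by applying Lemma 3.2 to them. Unrolling the recurrence gives
$$X^T=W_0X^0+2\sum_{t=1}^T\sum_v\varepsilon_{t,v}G_{t,v}.$$
Each inner sum has mean zero given the earlier rounds, so $\mathbb EX^T=W_0U=U$. Every entry of $W_0X^0$ is an entry of $W_0$, so $\|W_0X^0-U\|\le m\delta_0\le1$. Therefore
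$$\|X^T-U\|\le1+O(\log m)\sum_{t=1}^T\sqrt{\delta_t}=O(\log m),$$
and Lemma 3.1 completes the proof. $\square$

## 7 Conclusion

Category quotas raise the worst-case error of necessary proportionality from one item to $\Theta(\log m)$ items, for goods and for chores. Ex-ante envy-freeness remains attainable, but finding the fairest balanced allocation becomes NP-hard, even approximately.

Three questions remain open.

- For $n$ equally entitled agents and large $m$, our bounds are $\Omega(\log m/(n\log n))$ and $O(\log m)$. What is the right dependence on $n$?
- Can WSD-PROP1 inside every category be combined with a logarithmic overall error for unequal entitlements?
- Does Theorem 6.4 hold for all matroids?

## Appendix A. A Fractional Allocation with No Good Rounding

Algorithm 1 keeps every block uniformly divided. The following example, based on the standard Hadamard lower bound for discrepancy (see [1]), shows that some such structure is needed.

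**Proposition A.1.** *For infinitely many $m$ there is an instance of goods, with equal entitlements and categories of size $n$, and a fractional allocation $Y$ that gives every agent exactly one unit of each category, such that the following holds. Every complete or partial allocation $X$ that gives each agent at most one item per category has some $i,k$ with*
$$|X_i\cap T_i(k)|\le\sum_{b\in T_i(k)}Y_{i,b}-\tfrac12(m/2)^{1/7}.$$

*Proof.* Let $r\ge4$ be a power of 4 and let $n=2r$. Let $H$ be the $n\times r$ matrix obtained by stacking a Hadamard matrix on top of its negative. By orthogonality, every $\varepsilon\in\{-1,1\}^r$ has an index $i$ with $(H\varepsilon)_i\le-\sqrt r$.

Take $r^{3/2}$ groups of $r$ categories each, so that $m=2r^{7/2}$ and $(m/2)^{1/7}=\sqrt r$. Number the items of each category modulo $n$. In every category, $Y$ gives $a_i$ half of item $i$ and half of item $i+1$. Call these her *supported* items.

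Agent $a_i$ ranks her supported items first, group by group. Within a group, she begins with one item from each category. From the $j$-th category this is item $i$ if $H_{ij}=1$, and item $i+1$ otherwise. Her other $r$ supported items of the group follow.

Suppose that $X$ falls short of $Y$ by less than $\sqrt r/2$ on every prefix. Consider the prefix of all supported items. It shows that each agent lacks a supported item in fewer than $\sqrt r/2$ categories. Since $n\sqrt r/2=r^{3/2}$, there is a group in which every agent has a supported item in every category.

In the $j$-th category of that group, either every $a_i$ has item $i$, or every $a_i$ has item $i+1$. Set $\varepsilon_j=1$ or $\varepsilon_j=-1$ accordingly, and choose $i$ with $(H\varepsilon)_i\le-\sqrt r$. Among her first $r$ items of this group, $a_i$ receives
$$\frac{r+(H\varepsilon)_i}{2}\le\frac r2-\frac{\sqrt r}2$$
items, while $Y$ gives her $r/2$. In the earlier groups she receives no more than $Y$ gives her. So she falls short by at least $\sqrt r/2$ on this prefix, a contradiction. $\square$
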